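# Identifiability of Nonlinear Environment Models from Discontinuous and Non-Invertible Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent state learned for control can be interpreted only if the data determine it. Huang et al. (2022) proved that they do, up to an orthogonal transformation, in linear-Gaussian environments whose output matrix has full column rank, and they left the nonlinear case open. We prove the same conclusion for a nonparametric class of environments. The observation and reward functions are unknown and may be noisy, non-invertible and discontinuous; continuity almost everywhere is enough. Under one action the transitions are linear-Gaussian with a generic matrix, and under all other actions they are restricted only by a tail condition. The whole model is identified when the outputs are not constant along any direction and share no symmetry with that matrix. Neither condition can be dropped, and we determine exactly what the outputs under that action identify when they fail. In particular, a sparse binary reward can identify an environment of any dimension. With a further condition on the transition noise, the graph and the action-sufficient state dimensions are identified as well.

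## 1. Introduction

Agents in partially observable environments often plan with a learned latent state, but the signals they learn it from lose information. Pixels are quantized, objects hide one another, and a reward may only report whether a goal has been reached. A robot that receives one bit when it is on its charging pad cannot compute its position and velocity from that bit. It is not clear that even an unlimited record of such bits determines how the robot moves.

Huang et al. (2022) introduced *Action-Sufficient state Representations* (ASRs), the state dimensions that have a directed path to the reward. Their Proposition 2 identifies the underlying environment model up to an orthogonal transformation when all three of its equations are linear and the output matrix has full column rank. Later guarantees for world models admit nonlinear observations. They assume an invertible generating map (Liu et al., 2023; Klindt et al., 2026; Zhang et al., 2026), or injective conditional operators together with a different observation law at every state (Fu et al., 2026).

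These assumptions all exclude the charging pad, whose signal takes two values and has zero derivative almost everywhere. We show that such signals can nevertheless determine the environment. We obtain four results.

- We identify the state dimension, the observation and reward laws, and the nonlinear transition law of every action, without invertibility or differentiability (Theorem 1). One action must have generic linear-Gaussian transitions.
- We classify the models in this class that give the same outputs under that action (Theorem 2). This yields a necessary and sufficient condition for identifiability from those outputs (Corollary 1).
- We remove genericity and continuity in two settings, one of which contains the linear-Gaussian result of Huang et al. (Theorem 3).
- We reduce the orthogonal ambiguity to a signed permutation under a condition on the transition noise, which identifies the ASRs (Corollary 2).

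## 2. Environment Model with a Rest Action

We use the general model of Huang et al. (2022), with latent state $s_t\in\mathbb R^d$ and mutually independent i.i.d. noises:

$$
o_t=f(s_t,e_t),\qquad r_{t+1}=g(s_t,a_t,\epsilon_{t+1}),\qquad s_{t+1}=h(s_t,a_t,\eta_{t+1}). \tag{1}
$$

The output $y_t=(o_t,r_{t+1})$ lies in a Euclidean space. Given $s_t=s$ and $a_t=a$, let $K_a(s)$ be the law of $y_t$ and $P_a(s)$ the law of $s_{t+1}$. These kernels are the objects to be identified. We make the following assumptions.

**B1.** Under a known *rest action*, written $0$, we have $s_{t+1}=As_t+\eta_{t+1}$ with $\eta_t\sim\mathcal N(0,I)$. The unknown matrix $A$ is invertible and stable. Its stationary law is denoted by $\mu=\mathcal N(0,\Sigma)$.

**B2.** (i) The eigenvalues of $A$ satisfy $\lambda^\alpha:=\prod_i\lambda_i^{\alpha_i}\ne1$ for every nonzero $\alpha\in\mathbb Z^d$. (ii) The only $\xi\in\mathbb C^d$ with $\xi^\top A^k\Sigma\,\xi=0$ for all $k\ge0$ is $\xi=0$.

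**B3.** The *sensor* $s\mapsto K_0(s)$ is weakly continuous at Lebesgue-almost every point.

**B4.** For each action $a$ there is $\varepsilon>0$ with $\int e^{\varepsilon|s|^2}\,d(\mu P_a)<\infty$.

Assumption B3 allows thresholds, quantization and non-additive noise. Assumption B4 holds if $h$ grows at most linearly in $(s,\eta)$. Assumption B2 is generic, even under structural constraints.

**Proposition 1.** *Set any collection of off-diagonal entries of $A$ to zero. Almost every stable matrix with this pattern is invertible and satisfies B2.*

**Observational equivalence.** The *response law* of a fixed action sequence $a_{1:T}$ is the law of $y_{1:T}$ when $s_1\sim\mu$. Two models are *equivalent* if all their response laws agree.

Data collected with i.i.d. actions determine the response laws in two standard cases. In the first, there are countably many actions, each of positive probability. In the second, the actions have full support and the output laws depend weakly continuously on them. In either case, condition on $n$ rest actions followed by $a_{1:T}$. As $n\to\infty$, the state after the rest actions converges to $\mu$ in total variation, whatever its initial law.

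A second model, marked with tildes, is an *orthogonal copy* of the first if $\tilde d=d$ and some orthogonal $U$ satisfies

$$
\tilde K_a(Us)=K_a(s),\qquad \tilde P_a(Us)=U_\#P_a(s) \tag{2}
$$

for every $a$ and almost every $s$. Here $U_\#$ denotes the image measure. In particular, $\tilde A=UAU^\top$.

### 2.1 Blind Directions and Symmetries

**Definition 1 (Blind direction).** A nonzero vector $e$ is *blind* if, for every $\tau\in\mathbb R$, we have $K_0(s+\tau e)=K_0(s)$ for almost every $s$.

Together with zero, the blind directions form a subspace. Hence $K_0=\bar K\circ C$ almost everywhere, where $C$ is a surjective linear map with this subspace as its kernel. We call $z_t=Cs_t$, taken stationary under the rest action, the *sensed process*.

**Definition 2 (Symmetry).** A *symmetry* is an invertible linear map $R$ such that $\bar K\circ R=\bar K$ almost everywhere and $(Rz_t)_t$ has the law of $(z_t)_t$. The symmetries form a group $\Theta$.

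**Remarks.** A linear sensor has no blind direction exactly when its matrix has full column rank. For nonlinear sensors the condition is much weaker than injectivity, and it puts no bound on $d$ in terms of the output dimension. When there is no blind direction, $\Theta$ consists of the orthogonal matrices that commute with $A$ and preserve $K_0$.

## 3. Identifiability of the Environment Model

**Identifiability in Nonlinear Cases.** Our main result is the following. All proofs are in the appendices.

**Theorem 1 (Identifiability).** *Let two equivalent models satisfy B1–B4, with $\tilde d\le d$. If the first has no blind direction and $\Theta=\{I\}$, then the second is an orthogonal copy of the first.*

The blind directions and symmetries of the second model need not be checked. No controllability is required, so exogenous state dimensions are identified too.

For example, suppose there is no observation and $r_{t+1}=\mathbf 1\{|s_t-s^\star|\le1\}$. This sensor satisfies B3 and has no blind direction. A symmetry fixes $s^\star$ and commutes with $A$, so it is the identity whenever the vectors $A^ks^\star$ span $\mathbb R^d$. Actions and binary rewards then determine the goal region and all the nonlinear transition laws. The learner need not know that the goal is a ball.

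**Sensors with Blind Directions or Symmetries.** Theorem 1 rests on a classification that uses neither of its two conditions.

**Theorem 2 (Classification).** *Let two models of any dimensions satisfy B1–B3. Then $\Theta$ is finite. The models have the same output law under the rest action if and only if there are a linear isomorphism $\theta$ and a symmetry $R\in\Theta$ such that*

$$
\tilde{\bar K}\circ\theta=\bar K\ \text{ a.e.},\qquad (\tilde z_t)_t\overset{\text{law}}{=}(\theta R^tz_t)_t .
$$

Thus, up to linear coordinates and finitely many alternatives, an unknown sensor determines the same law that noiseless measurement of $z_t$ would.

**Corollary 1 (Exact criterion).** *Suppose the rest action is the only action. Among models of dimension at most $d$ satisfying B1–B3, a $d$-dimensional model is determined up to orthogonal copies if and only if it has no blind direction and $\Theta=\{I\}$.*

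**Exceptional Matrices and Linear-Gaussian Cases.** Theorem 2 needs some condition on $A$. In the plane, the sensor $y=|s|$ gives the same law for $A=O/2$ whether $O$ is a quarter turn or a reflection, and these two models are not related as in the theorem. However, B2 and B3 can both be dropped if the sensor or the actions are richer. Call a sensor *polynomially complete* if, at rest, $\mathbb E[p(s_t)\mid y_t]=0$ for no nonzero polynomial $p$.

**Theorem 3.** *Let two equivalent models satisfy B1 and B4. The second is an orthogonal copy of the first in each of the following cases.*

*(a) Both sensors are polynomially complete.*

*(b) The actions range over a Euclidean space, and both models have transitions of the form $As+Ba+\eta$. The first model has a controllable pair $(A,B)$ and no blind direction, and $\tilde d\le d$.*

Part (a) contains Proposition 2 of Huang et al. (2022) for linear-Gaussian models. There the second-order statistics give the impulse responses and the autocovariances at rest, and hence the response laws. Moreover, a sensor $y=Cs+\text{noise}$ with $C$ injective is polynomially complete for any independent noise. Indeed, $\mathbb E[p(s)\mid y]=0$ makes the analytic function $u\mapsto\mathbb E[p(s)e^{iu\cdot Cs}]$ vanish near zero, so $p=0$.

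**Outline of the Argument.** Assumption B2(i) lets us pass from the discrete transition operator to a family of second-order differential operators. A wave equation for one of them converts the level sets of a rough sensor into distance functions. These can be smoothed and compared across the two models. By B2(ii), their gradients take finitely many values on each common level set. The level sets are therefore flat, and the correspondence between the models is linear.

## 4. Recovering ASRs for Policy Learning

ASRs are defined by a graph, and an orthogonal transformation generally changes the graph. We therefore use the structural form of the model of Huang et al. (2022). Call a model *factored* if each $P_a(s)$ is a product measure. Draw an edge from $s_j$ to a next-state coordinate, or to the reward, when for some action the conditional law of that variable depends on $s_j$, ignoring null sets.

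**Corollary 2.** *In Theorem 1, suppose both models are factored. Suppose also that in the first model, for each $i\ne j$, there are an action and a set of states of positive measure at which next-state coordinates $i$ and $j$ are not both Gaussian with the same variance. Then $U$ is a signed permutation, and the two models have the same graph and the same ASRs up to relabeling.*

It is enough that one action makes the transition noise non-Gaussian in every coordinate. A policy that uses only the ASRs of an exactly fitted model then uses only the true ASRs.

## 5. Related Work

The linear argument of Huang et al. (2022) extends that of Zhang and Hyvärinen (2011) to control inputs. Liu et al. (2023) identify blocks of states under a smooth invertible generating map. Closest to our conclusion are Klindt et al. (2026) and Zhang et al. (2026), who recover Gaussian latent states up to an orthogonal map by Hermite expansion. The latter treat controlled linear dynamics with an invertible observation map and a spectral separation condition. We also use Hermite expansions, but need neither invertibility nor spectral separation. Their theorems concern minimizers of a training objective, whereas ours concern equality of laws.

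For noisy sensors, one line of work uses injective conditional operators (Hu and Schennach, 2008; Hu and Shum, 2012; Zheng et al., 2025; Fu et al., 2026). Another removes unknown additive noise (Gassiat et al., 2020; Hälvä et al., 2021). These results allow dynamics outside B1, but they recover the state only when the sensor distinguishes states. The same is true of the finite-state theorem of Alexandrovich et al. (2016). An et al. (2022) study non-invertible observation functions when the state process is known. Theorem 3(b) concerns stochastic Wiener systems, whose parametric estimation is studied by Wahlberg and Ljung (2018).

Several ideas in our proofs come from elsewhere. Spans of predictions of future outputs underlie predictive state representations (Littman et al., 2001). Recovering distances through finite propagation and unique continuation is the idea of the boundary control method (Belishev, 1987). Producing gradient motions by conjugating a Schrödinger evolution with a large phase is used in quantum control (Beauchard and Pozzoli, 2024). Our level sets form an equidistant decomposition in the sense of Kapovitch and Lytchak (2022), although we use none of that structure theory. Corollary 2 applies the classical argument of independent component analysis (Comon, 1994).

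## 6. Conclusions and Future Work

We have extended orthogonal identifiability from linear environments to unknown, discontinuous and non-invertible sensors, with nonlinear transitions under all actions but one. Under that action, and for generic dynamics, blind directions and symmetries are the only obstacles. We have not settled the fully general nonlinear problem, because our proof needs the linear-Gaussian rest action in both models. The classification for exceptional matrices or merely measurable sensors also remains open, as do finite-sample rates.

## References

- Alexandrovich, G., Holzmann, H., and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.
- An, Q., Kevrekidis, Y., Lu, F., and Maggioni, M. (2022). Unsupervised learning of observation functions in state-space models by nonparametric moment methods. arXiv:2207.05242.
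- Beauchard, K. and Pozzoli, E. (2024). Small-time approximate controllability of bilinear Schrödinger equations and diffeomorphisms. arXiv:2410.02383.
- Belishev, M. I. (1987). An approach to multidimensional inverse problems for the wave equation. *Dokl. Akad. Nauk SSSR* 297.
- Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7.
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- Fu, M., Feng, F., Hansen, N., and Huang, B. (2026). Back to parsimonious latents: Learning task-centric world models from visual foundations. arXiv:2605.25620.
- Gassiat, É., Le Corff, S., and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR* 21.
- Hälvä, H., et al. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.
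- Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
- Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171.
- Huang, B., Lu, C., Leqi, L., Hernández-Lobato, J. M., Glymour, C., Schölkopf, B., and Zhang, K. (2022). Action-sufficient state representation learning for control with structural constraints. *ICML*. arXiv:2110.05721.
- John, F. (1949). On linear partial differential equations with analytic coefficients: Unique continuation of data. *Comm. Pure Appl. Math.* 2.
- Kapovitch, V. and Lytchak, A. (2022). The structure of submetries. *Geom. Topol.* 26.
- Klindt, D., LeCun, Y., and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.
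- Littman, M., Sutton, R., and Singh, S. (2001). Predictive representations of state. *NIPS*.
- Liu, Y.-R., Huang, B., et al. (2023). Learning world models with identifiable factorization. *NeurIPS*. arXiv:2306.06561.
- Wahlberg, B. and Ljung, L. (2018). Algorithms and performance analysis for stochastic Wiener system identification. arXiv:1805.09102.
- Zhang, K. and Hyvärinen, A. (2011). A general linear non-Gaussian state-space model: Identifiability, identification, and applications. *ACML*.
- Zhang, X., Guan, Y., et al. (2026). On the identifiability of controlled world models. arXiv:2607.22430.
- Zheng, Y., Liu, Y., Yao, J., Hu, Y., and Zhang, K. (2025). Nonparametric factor analysis and beyond. arXiv:2503.16865.

# Appendices

From here on, $f$ and $g$ denote arbitrary functions, not those in (1).

## A. Proof of Proposition 1

Fix a nonzero $\alpha\in\mathbb Z^d$ with positive and negative parts $\alpha^\pm$. The product of $\lambda^{\alpha^+}-\lambda^{\alpha^-}$ over all orderings of the eigenvalues is a polynomial in $A$. Condition B2(ii) holds when the resultant of the $d$ quadratic forms $\xi^\top A^k\Sigma\xi$, $0\le k<d$, is nonzero. This resultant is rational in $A$, because $\Sigma=A\Sigma A^\top+I$.

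Evaluate these functions and $\det A$ at the diagonal matrix of reciprocals of the first $d$ primes. The products are nonzero by unique factorization. The quadratic forms are $\sum_i\lambda_i^k\Sigma_{ii}\xi_i^2$, which have no common nonzero root by Vandermonde's formula. So each of these countably many functions vanishes only on a null set of matrices with the given pattern. ∎

## B. A Rigidity Lemma

Let $\Omega$ be the disjoint union of one or two Euclidean spaces, called *sheets*. Each carries the standard Gaussian measure, and $\nu$ is the sum of these measures. A matrix on $\Omega$ is a choice of a square matrix on each sheet, and it acts sheet by sheet. We work in complex $L^2(\nu)$ and write $\langle v,w\rangle=\int vw\,d\nu$.

Put $\nabla^*=x-\nabla$ and $N_H=\sum_{ij}H_{ij}\nabla_i^*\nabla_j$. Then

$$
[\zeta\cdot\nabla,\xi\cdot\nabla^*]=\zeta\cdot\xi,\qquad
[N_H,\xi\cdot\nabla^*]=(H\xi)\cdot\nabla^*,\qquad
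[N_H,\xi\cdot\nabla]=-(H^\top\xi)\cdot\nabla. \tag{3}
$$

If $D$ is real symmetric positive definite, then $N_D$ is self-adjoint. Its eigenspaces are finite-dimensional and spanned by Hermite polynomials in coordinates that diagonalize $D$. Assume the following.

**H1.** The complex vector space $\mathfrak h$ of matrices on $\Omega$ contains a real symmetric positive definite $D$. On each sheet, $\xi\mapsto(\xi^\top H\xi)_{H\in\mathfrak h}$ is finite-to-one.

**H2.** The closed subspace $G\subset L^2(\nu)$ is stable under conjugation and is the closed sum of its intersections with the eigenspaces of $N_D$. Each $N_H$, $H\in\mathfrak h$, maps the polynomials in $G$ into $G$. Also $1\in G$, and if there are two sheets then $(1,-1)\perp G$.

**H3.** The family $F$ consists of bounded real functions, continuous almost everywhere, with $fG\subset G$.

On each sheet, let $W$ be the orthogonal complement of the directions along which all $f\in F$ are invariant. We regard each $f$ as a function on $W$. Write $H_W=\mathrm{pr}_WH|_W$, where $\mathrm{pr}$ denotes orthogonal projection.

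**Lemma 1.** *Assume H1–H3.*

*(a) Suppose there is one sheet and $D=I$. Let $\Theta$ be the group of orthogonal maps of $W$ that preserve every $f\in F$ and commute with every $H_W$. Then $G$ contains all $\Theta$-invariant polynomials of $\mathrm{pr}_Wx$.*

*(b) Suppose there are two sheets. Then some linear isometry $\theta$ from $W$ onto $\tilde W$ satisfies $\tilde f\circ\theta=f$ a.e. for all $(f,\tilde f)\in F$, and $\tilde H_{\tilde W}\theta=\theta H_W$ for all $(H,\tilde H)\in\mathfrak h$.*

**Proof.** Let $Q$ be the orthogonal projection onto $G$ and put $N=N_D$. By H2, $Q$ commutes with every function of $N$. Spectral truncations of $N$ approximate elements of $G$, or of $G^\perp$, by polynomials in the same subspace. They converge in every Gaussian Sobolev norm in which the element is finite. Hence

$$
\mathcal E_H(v,w):=\int\nabla w^\top H\nabla v\,d\nu=0 \tag{4}
$$

for $v\in G$ and $w\in G^\perp$ with square-integrable gradients. Likewise, $N_H$ preserves $G\cap\mathcal S$, where $\mathcal S$ consists of the smooth functions whose derivatives of all orders grow at most polynomially.

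The set $\mathcal D=\{f\in L^\infty:fG\subset G\}$ is a weak-* closed unital algebra, stable under conjugation. Thus $\mathcal D=L^\infty(\mathcal G)$ for a complete $\sigma$-field $\mathcal G$, and its elements commute with $Q$. The argument has six steps.

- Steps 1 and 2 produce differentiable functions in $\mathcal D$.
- Steps 3 and 4 show that their common level sets are flat.
- Steps 5 and 6 show that the flats correspond under linear isometries, and deduce the lemma.

**Step 1: Distance functions.** Measure distances by $|x|_D=(x^\top D^{-1}x)^{1/2}$, with infinite distance between sheets. For $E\in\mathcal G$, let $d_E$ be the distance to the set of density points of $E$. We claim that $d_E$ is $\mathcal G$-measurable.

The projection $Q$ preserves

$$
Z_\rho=\{\psi:\ \mathbf 1_E\cos(\tau\sqrt N)\psi=0\text{ for }|\tau|<\rho\}.
$$

It therefore suffices to prove $Z_\rho=L^2(\{d_E\ge\rho\})$. The inclusion $\supset$ is finite speed of propagation for $u_{\tau\tau}+Nu=0$.

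For the converse, take a real $\psi\in Z_\rho$, a density point $x_0$ of $E$, and $0<\rho'<\rho$. The identity

$$
\psi_t:=e^{-tN}\psi=(4\pi t)^{-1/2}\int_{\mathbb R}e^{-\tau^2/4t}\cos(\tau\sqrt N)\psi\,d\tau \tag{5}
$$

gives $\|\mathbf 1_E\psi_t\|\le e^{-\rho^2/4t}\|\psi\|$.

We use the following consequence of the Remez inequality of Brudnyi and Ganzburg (1973). In a fixed dimension there is $\kappa(\delta)$, tending to zero with $\delta$, such that $\sup_{\mathbb B}|p|\le e^{n\kappa(\delta)}\sup_{E'}|p|$. Here $p$ is any real polynomial of degree at most $n$, $\mathbb B$ is any ball, and $E'\subset\mathbb B$ has relative measure at least $1-\delta$.

By Mehler's formula and Cauchy–Schwarz, $\psi_t$ is entire. For $t\le1$ it is bounded by $e^{c/t}$ on the complex unit ball around $x_0$. So for some $c'$, its Taylor polynomial of degree $\lceil c'/t\rceil$ has error at most $e^{-\rho^2/4t}$ on the ball of radius $1/2$.

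Choose $\delta$ with $4c'\kappa(\delta)<\rho^2-\rho'^2$. Then choose a ball $\mathbb B$ around $x_0$, of radius at most $1/2$, in which $E$ has relative measure at least $1-\delta/2$. By Chebyshev's inequality, $\psi_t=O(e^{-\rho^2/4t})$ outside a subset of $\mathbb B$ of relative measure $\delta$. The Remez inequality now gives

$$
\sup_{\mathbb B}|\psi_t|=O(e^{-\rho'^2/4t})\qquad(t\to0).
$$

For $w\in L^2(\mathbb B)$, put $b(\tau)=\langle\cos(\tau\sqrt N)\psi,w\rangle$. The function $\omega\mapsto\int_0^{\rho'}e^{\omega(\rho'^2-\tau^2)}b(\tau)\,d\tau$ is entire of exponential type and bounded on the closed left half-plane. By (5) and the last estimate, it is also bounded on the positive axis. The Phragmén–Lindelöf principle makes it constant, and it tends to zero as $\omega\to-\infty$. Hence $b=0$ on $[0,\rho']$, so the wave $\cos(\tau\sqrt N)\psi$ vanishes on $(-\rho',\rho')\times\mathbb B$.

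The coefficients of $N$ are analytic. By Holmgren's theorem in its global form (John, 1949), a distributional solution vanishing near $(-\rho',\rho')\times\{x_0\}$ vanishes on $\{|\tau|+|x-x_0|_D<\rho'\}$. Setting $\tau=0$ and varying $x_0$ and $\rho'$ proves the claim.

**Step 2: Smoothing.** Let $\mathcal L$ be the space of real $C^1$ functions in $\mathcal D$ with bounded gradient. For real $f\in\mathcal D$, Step 1 shows that

$$
f_\varepsilon(x)=\operatorname*{ess\,inf}_y\Big(f(y)+\frac{|x-y|_D^2}{\varepsilon}\Big)=\inf_{c\in\mathbb Q}\Big(c+\frac{d_{\{f<c\}}(x)^2}{\varepsilon}\Big)
$$

lies in $\mathcal D$. It is Lipschitz, and it converges to $f$ at every continuity point as $\varepsilon\to0$.

Lasry and Lions (1986) proved that, for bounded uniformly continuous $f$, the functions $-(-f_{2\varepsilon})_\varepsilon$ are $C^1$ with bounded gradient and converge uniformly to $f$. Consequently each $f\in F$ is an almost everywhere limit of elements of $\mathcal L$. Each continuous real $f\in\mathcal D$ is such a limit everywhere.

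Write $x\sim y$ if $g(x)=g(y)$ for all $g\in\mathcal L$. Every continuous $\mathcal G$-measurable function is then constant on each class.

By the Lindelöf property, a class $L$ is defined by countably many elements of $\mathcal L$. It is therefore the zero set of a continuous $\varphi\ge0$ in $\mathcal D$. Since $d_{\{\varphi<1/j\}}\uparrow\operatorname{dist}(\cdot,L)$, the distance to $L$ is $\mathcal G$-measurable. If there are two sheets, H2 gives each set in $\mathcal G$ the same measure on both. Applied to $\{\operatorname{dist}(\cdot,L)<\infty\}$, this shows that every class meets both sheets.

**Step 3: Two closure properties.** Let $g\in\mathcal L$, and let $v\in G$ and $w\in G^\perp$ be polynomials. By (4),

$$
2\int(\nabla g^\top H\nabla g)\,vw\,d\nu=2\mathcal E_H(gv,gw)-\mathcal E_H(g^2v,w)-\mathcal E_H(v,g^2w)=0.
$$

Thus $\nabla g^\top H\nabla g\in\mathcal D$ for all $H\in\mathfrak h$.

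Put $T_x=\{\nabla g(x):g\in\mathcal L\}$. If $x\sim y$, the case $H=D$ shows that $\theta_{xy}:\nabla g(x)\mapsto\nabla g(y)$ is a well-defined linear bijection $T_x\to T_y$. It preserves each form $\xi^\top H\xi$. By H1, for fixed $x$ only finitely many maps $\theta_{xy}$ occur.

Next we show that

$$
x\sim y\quad\Longrightarrow\quad x+D\xi\sim y+D\theta_{xy}\xi\quad\text{for all }\xi\in T_x. \tag{6}
$$

The operator $e^{-itN}$ acts on the exponentials $e^{\zeta\cdot x-\zeta\cdot\zeta/2}$ by replacing $\zeta$ with $e^{-itD}\zeta$. These exponentials have dense span. Computing on them shows that $e^{itN}e^{iu\cdot x}e^{-itN}$ sends $\psi$ to $\psi(x+2\sin(tD)u)$ times a function independent of $\psi$. With the unitary $S_t=e^{-itN}e^{ig/2t}$, we obtain

$$
S_t^{-1}e^{iu\cdot x}S_t\psi=e^{i[g(x+2\sin(tD)u)-g(x)]/2t}\;e^{itN}e^{iu\cdot x}e^{-itN}\psi\ \longrightarrow\ e^{iu\cdot(x+D\nabla g)}\psi
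$$

in $L^2$ as $t\to0$.

Apply Lévy's continuity theorem to the measures $|S_t\psi|^2\nu$ on each sheet, and polarize. For every $f\in\mathcal L$, the operators $S_t^{-1}fS_t$ converge weakly to multiplication by $f(x+D\nabla g(x))$. They commute with $Q$, so this continuous function lies in $\mathcal D$. It is therefore constant on classes, which proves (6).

**Step 4: Flatness.** Choose $x_0$ with $m=\dim T_{x_0}$ maximal. By Steps 2 and 3 we may take it on the first sheet. Let $L$ be its class, put $T=T_{x_0}$, and choose $g_1,\dots,g_m\in\mathcal L$ whose gradients at $x_0$ form a basis of $T$.

Near any $y\in L$ these gradients are independent, and by maximality they span each $T_x$. So near $y$ the class $L$ is a connected $C^1$ level manifold of $(g_1,\dots,g_m)$. On it, the map $y'\mapsto\theta_{x_0y'}$ is continuous and has finitely many values, so it is constant. The manifold is therefore an open piece of $y+T_y^\perp$.

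It follows that the points $y'\in L\cap(y+T_y^\perp)$ with $\theta_{x_0y'}=\theta_{x_0y}$ form an open and closed subset of $y+T_y^\perp$. Hence they fill it. By (6), $y+D\xi+e\sim y+D\xi$ for all $\xi\in T_y$ and $e\perp T_y$. Since $DT_y\oplus T_y^\perp$ is the whole sheet, every $g\in\mathcal L$ is invariant along $T_y^\perp$ there. In particular, for $y\in L$ the space $T_y$ depends only on the sheet.

Thus $L$ is a union of distinct flats $x_k+T_k^\perp$, parallel within each sheet, one of which is $x_0+T^\perp$. Write $\theta_k=\theta_{x_0x_k}$ and $\xi_k=\theta_k\xi$. Then

$$
x_k+D\xi_k+e\sim x_0+D\xi\qquad(\xi\in T,\ e\perp T_k). \tag{7}
$$

By the inverse function theorem, $\gamma(\xi)=(g_j(x_0+D\xi))_j$ is injective on $\{\xi\in T:|D\xi|_D<4\varepsilon\}$ for some $\varepsilon>0$. By (7), the flats are at least $4\varepsilon$ apart. So $O=\{\operatorname{dist}(\cdot,L)<\varepsilon\}$ is a disjoint union of tubes.

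For a smooth $\phi$ with compact support in $\{\xi\in T:|D\xi|_D<\varepsilon\}$, define

$$
\hat\phi(x_k+D\xi_k+e)=\phi(\xi)\ \text{ on }O,\qquad \hat\phi=0\ \text{ off }O.
$$

This function is smooth with bounded derivatives. It equals $\mathbf 1_O\cdot(\phi\circ\gamma^{-1})(g_1,\dots,g_m)$, so it lies in $\mathcal D$.

**Step 5: Linearity.** Call a differential operator $X$ on $O$ *admissible* if every $\hat\phi X$ preserves $G\cap\mathcal S$. Admissible operators form an algebra, since $\hat\phi XY=\hat\phi X\hat\phi_1Y$ when $\phi_1=1$ near the support of $\phi$. Each $N_H$ is admissible.

For $\xi\in T$, let $\ell_\xi=\xi_k\cdot(x-x_k)$ on the $k$th tube. Its value at $x_k+D\zeta_k+e$ is $\xi^\top D\zeta$, which does not depend on $k$. So $\ell_\xi$ is admissible. Decompose it as

$$
\ell_\xi=\xi_k\cdot\nabla^*+\xi_k\cdot\nabla-\xi_k\cdot x_k .
$$

By (3), the map $[N,\cdot]$ acts diagonalizably on these three kinds of terms. Its eigenvalues on them are positive, negative and zero respectively, and belong to a fixed finite set. Polynomials in $[N,\cdot]$ therefore separate the three terms, so each is admissible. Applying (3) again shows that the locally constant functions $\xi_k\cdot x_k$, $\zeta_k\cdot\xi_k$ and $\zeta_k^\top H\xi_k$ are admissible.

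Let $b$ be $\hat\phi$ times the real or imaginary part of one of these functions, with $\phi$ real and $\phi(0)=1$. It grows at most linearly. For a polynomial $v\in G$, the series $\sum_j(itb)^jv/j!$ has its terms in $G$ and converges in $L^2$. Hence $e^{itb}\in\mathcal D$ for all real $t$. So $b$ is $\mathcal G$-measurable and, being continuous, is constant on $L$. We have proved

$$
\xi_k\cdot x_k=\xi\cdot x_0,\qquad \zeta_k\cdot\xi_k=\zeta\cdot\xi,\qquad \zeta_k^\top H\xi_k=\zeta^\top H\xi. \tag{8}
$$

**Step 6: Conclusion.** By (8), $\theta_k$ is a Euclidean isometry and

$$
\mathrm{pr}_{T_k}(x_k+D\xi_k)=\theta_k\,\mathrm{pr}_T(x_0+D\xi).
$$

The map $\xi\mapsto\mathrm{pr}_T(x_0+D\xi)$ is onto $T$, so (7) gives $\theta_kz\sim z$ for all $z\in T$. By Step 2, each $f\in F$ has a version that is invariant along every $T_k^\perp$ and satisfies $f(\theta_kz)=f(z)$. Hence $W\subset T$, and $\theta_k$ maps $W$ onto the corresponding subspace of its target sheet. Choosing a flat on the second sheet and using (8) proves (b).

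In case (a), each $\theta_k|_W$ lies in $\Theta$. The flats are $\theta_kz_0+T^\perp$ with $z_0=\mathrm{pr}_Tx_0$, so there are finitely many. Let $w\in G^\perp$ be a polynomial, and let $w_T$ be the polynomial on $T$ obtained by integrating out $T^\perp$. Since $\hat\phi\in G$,

$$
0=\langle\hat\phi,w\rangle=\int_T\phi(z-z_0)\sum_kw_T(\theta_kz)\,d\nu_T(z)
$$

for every $\phi$, where $\nu_T$ is the standard Gaussian measure on $T$. The polynomial $\sum_kw_T\circ\theta_k$ thus vanishes on an open set, and so everywhere.

If $\pi$ is a $\Theta$-invariant polynomial of $\mathrm{pr}_Wx$, then $\langle\pi,w\rangle=\int\pi\,(w_T\circ\theta_k)\,d\nu_T$ for each $k$. Summing over $k$ gives $\langle\pi,w\rangle=0$. Polynomials are dense in $G^\perp$, so $\pi\in G$. ∎

## C. Proof of Theorem 2

The stated condition is sufficient because $\bar K(R^tz_t)=\bar K(z_t)$ almost surely. For necessity, we normalize each model, find which eigenvalues its outputs reveal, match these eigenvalues, and apply Lemma 1(b).

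**Step 1: Normalization.** Put $x=\Sigma^{-1/2}s$ and $M=\Sigma^{1/2}A^\top\Sigma^{-1/2}$. Then $\|M\|<1$, since $I-M^\top M=\Sigma^{-1}$. Let $F$ consist of the functions $f=\int\phi\,dK_0$, with $\phi$ real, bounded and continuous. We may take $z_t=\mathrm{pr}_Wx_t$, so that

$$
\mathbb E\,z_tz_{t+k}^\top=(M^k)_W\qquad(k\ge0).
$$

With $\mathfrak h=\mathbb C[M]$, the groups $\Theta$ in Definition 2 and Lemma 1(a) coincide. By Fubini's theorem, restricting $K_0$ to a suitable translate of $W$ gives a version of $\bar K$ that is continuous almost everywhere.

By B2(ii) and Cayley–Hamilton, the homogeneous map $\xi\mapsto(\xi^\top M^k\xi)_{k<d}$ vanishes only at $0\in\mathbb C^d$. Its fibers are therefore compact affine algebraic sets, hence finite. This proves H1. It also leaves finitely many possible images of each vector under $\Theta$, so $\Theta$ is finite.

Restricting $M$ to an invariant subspace containing $W$ preserves all $(M^k)_W$, the bound $\|M\|<1$, and both parts of B2. The same holds for $M^\top$. After finitely many such restrictions in each model, we may assume that no proper invariant subspace of $M$ or $M^\top$ contains $W$. We keep the letters $d,\tilde d$ for the reduced dimensions, which may be zero.

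Write $M=\sum_i\lambda_i\Pi_i$, with eigenprojections $\Pi_i=u_iu_i'^\top$. By the reduction, $p_i=\mathrm{pr}_Wu_i$ and $q_i=\mathrm{pr}_Wu_i'$ are nonzero. Each $R\in\Theta$ commutes with $(\Pi_i)_W=p_iq_i^\top$. Hence there are characters $\chi_i$ of $\Theta$ with

$$
Rp_i=\chi_i(R)p_i,\qquad R^\top q_i=\chi_i(R)q_i .
$$

Let $\Lambda=\{\alpha\in\mathbb Z^d:\chi(R)^\alpha=1\text{ for all }R\in\Theta\}$, and put $n=|\Theta||\tilde\Theta|$. Then $\Lambda$ contains $n\mathbb Z^d$, so it is generated by its nonnegative elements. Duality for finite abelian groups gives

$$
\chi(\Theta)=\{\omega\in(\mathbb C\setminus0)^d:\ \omega^\alpha=1\text{ for all }\alpha\in\Lambda\}. \tag{9}
$$

**Step 2: Eigenvalues revealed by one model.** Let $P$ be the transition operator at rest and $P^*$ its adjoint. On the $j$th eigenspace of $N_I$, the operator $P$ is the $j$th symmetric power of $M$. In particular $P$ is compact. The polynomials

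$$
v_\alpha=\prod_i(u_i\cdot\nabla^*)^{\alpha_i}1,\qquad w_\alpha=\prod_i(u_i'\cdot\nabla^*)^{\alpha_i}1\qquad(\alpha\ge0)
$$

are biorthogonal eigenfunctions of $P$ and $P^*$. Their eigenvalues $\lambda^\alpha$ are distinct by B2(i). For $H=\sum_ih_i\Pi_i$ we have $N_Hv_\alpha=(h\cdot\alpha)v_\alpha$.

Let $V$ be the closed complex span of the *words*

$$
Pf_1Pf_2\cdots Pf_j1=\mathbb E[\phi_1(y_1)\cdots\phi_j(y_j)\mid x_0],\qquad j\ge0,
$$

and define $V_*$ in the same way with $P^*$. Since $1\in F$, the space $V$ is $P$-invariant.

A closed invariant subspace of a compact operator is preserved by its Riesz projections, because the resolvent set is connected. Each eigenprojection of $N_I$ is a finite sum of Riesz projections of $P$. Hence $V$ is the closed span of the $v_\alpha$ that it contains, and $Pg\in V$ implies $g\in V$. Since $Pfv\in V$ for $v\in V$, we get $fV\subset V$. So Lemma 1(a) applies to $V$. It also applies to $V_*$, with $M^\top$ in place of $M$ and the same group $\Theta$.

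Let $\alpha\in\Lambda$ be nonnegative. Put $\pi=\prod_i(q_i\cdot x)^{\alpha_i}=\sum_\beta b_\beta x^\beta$. Its complex conjugate $\bar\pi$ is $\Theta$-invariant, so $\bar\pi\in V$. Moreover,

$$
\langle\bar\pi,w_\alpha\rangle=\pi(\nabla)\bar\pi=\sum_\beta\beta!\,|b_\beta|^2>0 .
$$

Therefore $v_\alpha\in V$. Using $p_i$ in place of $q_i$ gives $w_\alpha\in V_*$.

**Step 3: Matching the eigenvalues.** Place the two models on two sheets. Let $G$ be the closed span of the pairs of words built from the same test functions $\phi_1,\dots,\phi_j$. It is invariant under every $Pf\oplus\tilde P\tilde f$. Equality of the output laws says that $(1,-1)\perp G$.

We claim that $\lambda^\alpha$ is an eigenvalue of $\tilde P$ for every nonnegative $\alpha\in\Lambda$. Suppose not. The first components of $G$ are dense in $V$, so the Riesz projection of $P\oplus\tilde P$ at $\lambda^\alpha$ gives $(v_\alpha,0)\in G$. Applying products of the operators $Pf\oplus\tilde P\tilde f$ and pairing with $(1,-1)$ gives $v_\alpha\perp V_*$. This contradicts $w_\alpha\in V_*$. The same claim holds with the models exchanged.

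Thus each $\lambda_i^n$ is a monomial in $\tilde\lambda$ with nonnegative exponents, and conversely. By B2(i), the two exponent matrices have product $n^2I$ in either order, so $d=\tilde d$. A nonnegative matrix with a nonnegative inverse is a permutation matrix times a diagonal matrix. After reordering, we therefore have $\lambda_i^n=\tilde\lambda_i^{nc_i}$ with $nc_i$ positive integers. Consequently,

$$
\lambda^\alpha=\tilde\lambda^\beta\quad\Longrightarrow\quad\beta_i=c_i\alpha_i\ \text{ for all }i. \tag{10}
$$

Let $n_i=\gcd\{\alpha_i:\alpha\in\Lambda\}$, and define $\tilde n_i$ likewise. By the claim and (10), both $c_in_i$ and $\tilde n_i/c_i$ are integers.

Suppose $n_i>1$. By (9), some $R\in\Theta$ has $\chi_i(R)$ of order $n_i$ and $\chi_j(R)=1$ for $j\ne i$. The $p_j$ span the complexification of $W$, so $R-I$ has rank one. As $R$ is real orthogonal, $R=I-2ee^\top$ for a unit vector $e\in W$. Thus $n_i=2$, and $u_j\cdot e=u_j'\cdot e=0$ for $j\ne i$. It follows that $\Pi_i=ee^\top$.

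We conclude that $c_i\in\{\frac12,1,2\}$. If $c_i=\frac12$, then $\Pi_i$ is the orthogonal projection onto a line in $W$. If $c_i=2$, the same holds for $\tilde\Pi_i$ and $\tilde W$.

**Step 4: Comparing the models.** On the two sheets take

$$
\mathfrak h=\Big\{\Big(\sum_ic_ih_i\Pi_i,\ \sum_ih_i\tilde\Pi_i\Big):h\in\mathbb C^d\Big\},\qquad
D=\Big(I-\tfrac12\sum_{c_i=1/2}\Pi_i,\ \ I-\tfrac12\sum_{c_i=2}\tilde\Pi_i\Big).
$$

Steps 1 and 3 give H1. By (10), each $N_H$ with $H\in\mathfrak h$ is scalar on each eigenspace of $P\oplus\tilde P$. In particular, the eigenprojections of $N_D$ are finite sums of Riesz projections. The argument of Step 2 now gives H2 and H3 for $G$.

Lemma 1(b) provides an isometry $\theta$ with $\tilde f\circ\theta=f$ for all test functions $\phi$. Taking a countable determining family of them gives $\tilde{\bar K}\circ\theta=\bar K$ almost everywhere. The lemma also gives

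$$
\theta^{-1}(\tilde\Pi_i)_{\tilde W}\,\theta=c_i(\Pi_i)_W .
$$

Summing yields $\sum_ic_i(\Pi_i)_W=I$. If $c_i=\frac12$, apply this identity to the vector $e$ with $\Pi_i=ee^\top$ to get $c_i=1$, a contradiction. Exchanging the models excludes $c_i=2$. Hence every $c_i$ equals $1$.

Now Step 3 gives $\tilde\lambda^\alpha=\lambda^\alpha$ for all $\alpha\in\Lambda$. By (9), $\tilde\lambda_i=\chi_i(R^{-1})\lambda_i$ for some $R\in\Theta$. Therefore

$$
\theta^{-1}(\tilde M^k)_{\tilde W}\,\theta=R^{-k}(M^k)_W\qquad(k\ge0).
$$

The right side is the autocovariance of $(R^tz_t)_t$. Both processes are centered Gaussian, so the theorem follows. ∎

## D. Proof of Theorem 1

By Theorem 2, the sensed process of the second model has dimension $d$, so $\tilde d=d$. Since $\Theta$ is trivial, there is an invertible $U$ with $\tilde K_0\circ U=K_0$ such that $(\tilde s_t)$ has the law of $(Us_t)$ at rest. Both innovation covariances equal $I$, so $U$ is orthogonal.

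Use $U$ to identify the state spaces, and pass to the coordinate $x$. The models now share $P$, $F$ and all words. By Step 2 of Appendix C, with $\Lambda=\mathbb Z^d$, we have $V=V_*=L^2(\mu)$.

Fix an action $a$, a bounded continuous $\phi$, and a word $w$ formed with $P^*$. Write $K_a\phi=\int\phi\,dK_a$, and define the signed measure

$$
\sigma=\int w(x)\,(K_a\phi)(x)\,P_a(x)\,d\mu(x).
$$

Define $\tilde\sigma$ likewise. For a word $v$ formed with $P$, the number $\int P^kv\,d\sigma$ is the expectation of a product of test functions under a response law. The action sequence consists of rest actions, then $a$, then rest actions. Hence $\sigma P^k$ and $\tilde\sigma P^k$ agree on all words.

A Gaussian integral shows that the density of $P^k(x,\cdot)$ with respect to $\mu$ has $L^2$ norm at most $c\exp(\|M^k\|^2|x|^2/2)$. Words are bounded, so $|\sigma|\le c'\mu P_a$, and similarly for $\tilde\sigma$. By B4, both $\sigma P^k$ and $\tilde\sigma P^k$ have densities in $L^2(\mu)$ for large $k$. Since $V=L^2(\mu)$, they are equal.

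On measures, $P^k$ is an invertible linear map followed by a Gaussian convolution, so it is injective. Thus $\sigma=\tilde\sigma$. Since $V_*=L^2(\mu)$, we obtain

$$
(K_a\phi)(P_a\psi)=(\tilde K_a\phi)(\tilde P_a\psi)\quad\text{a.e.}
$$

for all bounded continuous $\phi$ and $\psi$. Taking $\psi=1$ and then $\phi=1$ proves (2). ∎

## E. Proofs of the Corollaries

**Proof of Corollary 1.** Sufficiency is Theorem 1. For necessity, suppose first that $e$ is blind. If $Ae$ is parallel to $e$, the quotient by $e$ is an equivalent model of smaller dimension. It satisfies B1–B3 after rescaling, by Step 1 of Appendix C.

Otherwise, replace the noise covariance by

$$
\Xi_\varepsilon=I+\varepsilon(ee^\top-Aee^\top A^\top).
$$

The stationary covariance becomes $\Sigma_\varepsilon=\Sigma+\varepsilon ee^\top$. Since $Ce=0$, the matrices $CA^k\Sigma_\varepsilon C^\top$ do not depend on $\varepsilon$, and neither does the output law. For small $\varepsilon$, rescaling to unit noise gives a model satisfying B1–B3, because B2(ii) is an open condition. The ratio $\det\Xi_\varepsilon/\det\Sigma_\varepsilon$ is invariant under linear changes of coordinates. Its numerator has degree two in $\varepsilon$ and its denominator has degree one, so it is not constant. Hence these models are not all orthogonal copies.

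Suppose next that there is no blind direction and $R\in\Theta\setminus\{I\}$. The matrix $RA$, with the same sensor, gives the same outputs. It has the same eigenprojections and stationary covariance as $A$, and its eigenvalues are $\chi_i(R)\lambda_i$. So it satisfies B2. By B2(i), the equality $\chi_i(R)\lambda_i=\lambda_j$ forces $i=j$ and $\chi_i(R)=1$. Thus $RA$ is not similar to $A$. ∎

**Proof of Corollary 2.** We use the Darmois–Skitovich theorem (see Comon, 1994): if two linear forms in independent variables are independent, every variable appearing in both is Gaussian, possibly constant.

Let $J$ index the columns of $U$ with at least two nonzero entries. Then $U$ splits into a signed permutation and an orthogonal block $U_J$. For every $a$ and almost every $s$, both $P_a(s)$ and $U_\#P_a(s)$ are product measures. So the coordinates in $J$ are Gaussian, with a diagonal covariance $\Gamma$, and $U_J\Gamma=\Gamma'U_J$ for a diagonal $\Gamma'$.

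If $J$ is nonempty, some row of $U_J$ has nonzero entries in two columns $i,j$. Then $\Gamma_{ii}=\Gamma_{jj}$ for every $a$ and almost every $s$, contrary to the assumption. So $U$ is a signed permutation, and by (2) it carries one graph to the other. ∎

## F. Proof of Theorem 3

**Part (a).** Define $P$, $F$, $V$, $V_*$ and $G$ as in Appendix C, without reducing dimensions. Let $G_*$ be the analogue of $G$ formed with the adjoints. The operator $P$ is an orthogonal sum of invertible finite-dimensional blocks whose norms tend to zero. So its Riesz projections at nonzero eigenvalues have polynomial ranges, and these ranges span all polynomials.

For each such projection $\Pi$, the functions $\Pi Pf$, $f\in F$, span its range. Otherwise some nonzero polynomial $w$ would satisfy $\langle f,P^*w\rangle=0$ for all $f\in F$, contradicting polynomial completeness. The same argument applies to $P^*$ and to the second model. Hence the polynomial pairs in $G$, and those in $G_*$, project onto all polynomials on each sheet. In particular $V=V_*=L^2(\mu)$.

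Equivalence gives

$$
\int fvw\,d\mu=\int\tilde f\tilde v\tilde w\,d\tilde\mu\qquad\text{for }(v,\tilde v)\in G,\ (w,\tilde w)\in G_*. \tag{11}
$$

Take $w=\tilde w=1$. By completeness, each polynomial $v$ has a unique polynomial partner $\mathcal Jv$ with $\int fv\,d\mu=\int\tilde f\,\mathcal Jv\,d\tilde\mu$ for all test functions. The polynomial parts of $G$ and $G_*$ are both the graph of $\mathcal J$. So $\mathcal J$ is bijective, commutes with conjugation, and satisfies $\mathcal JP=\tilde P\mathcal J$. By (11) it is multiplicative.

Thus, in the original coordinates, $\mathcal Jv=v\circ\tau$ for a real polynomial map $\tau$ with polynomial inverse. It follows that $\tilde d=d$ and that the Jacobian determinant of $\tau$ is constant.

Gaussian laws are determined by their moments, so $\tau(\tilde As+\eta)\sim\mathcal N(A\tau(s),I)$ for every $s$. Comparing densities shows that $|\tau(u)-A\tau(s)|^2-|u-\tilde As|^2$ is constant. Hence $\tau$ is affine with orthogonal linear part. Comparing means gives $\tau\circ\tilde A=A\circ\tau$, and so $\tau(0)=0$. Finally, $\tilde f=f\circ\tau$ because polynomials are dense. The models therefore agree at rest up to an orthogonal map. The argument of Appendix D for the other actions uses only B1, B4 and $V=V_*=L^2(\mu)$, so it completes the proof.

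**Part (b).** The pairs of state means reachable by a common action sequence form a subspace $\mathcal R\subset\mathbb R^d\times\mathbb R^{\tilde d}$. It contains every $(Ba,\tilde Ba)$, is invariant under $A\oplus\tilde A$, and projects onto $\mathbb R^d$. For $f=K_a\phi$, equivalence gives

$$
(f*\mu)(m)=(\tilde f*\tilde\mu)(\tilde m)\qquad\text{for }(m,\tilde m)\in\mathcal R. \tag{12}
$$

If $(e,0)\in\mathcal R$, then every $f*\mu$ is invariant along $e$. So is every $f$, and hence $e=0$. Since $\tilde d\le d$, the subspace $\mathcal R$ is the graph of an isomorphism. Change the coordinates of the second model by this isomorphism. The models then share $A$ and $B$, and $f*\mu=\tilde f*\tilde\mu$.

Fix $k>d$. By controllability, the means of $(s_t,s_{t+k})$ can be chosen freely while resting at times $t$ and $t+k$. For $f,g\in F$, regard $\mathbb E[f(s_t)g(s_{t+k})]$ as a function of these means. Its distributional Fourier transform is

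$$
\widehat{f*\mu}(u)\;\widehat{g*\mu}(v)\;\exp(-v^\top A^k\Sigma u).
$$

Comparing the models gives $v^\top A^k(\Sigma-\tilde\Sigma)u=0$ for $u\in\operatorname{supp}\hat f$ and $v\in\operatorname{supp}\hat g$.

A bounded function whose Fourier transform is supported in $e^\perp$ is invariant along $e$. As there is no blind direction, these supports together span $\mathbb R^d$. Since $A$ is invertible, $\tilde\Sigma=\Sigma$. The noise covariances therefore agree, so the change of coordinates was orthogonal. Gaussian convolution is injective, so (12) gives $\tilde K_a=K_a$ almost everywhere for every $a$. ∎
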